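\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{objective}{Objective}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Policy Gradient Control of LPV Systems: Instability and Worst-Case Cost Caused by One Weakly Coupled Slow Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the analysis of a projected policy gradient controller for linear parameter-varying (LPV) systems, due to Gie{\ss}ler et al., can be tightened. That analysis treats the adapted gain as an arbitrary signal in a hyperrectangle of frozen-time stabilizing gains that surrounds the linear quadratic regulator (LQR) gains. To any such plant with positive definite weights and an input matrix of full column rank, we append one stable state with decay rate $\delta$ and a time-varying coupling of size $\eta$. This state is modeled exactly and changes the LQR gains by only $O(\eta)$. Nevertheless, if $\eta$ and $\delta/\eta^2$ are small, the vertex conditions of the hyperrectangle become necessary for quadratic stability of the actual closed loop, and any exponentially destabilizing gain signal leads to a divergent closed loop. If the gain signals are uniformly exponentially stabilizing, then, as $\eta,\delta\to0$, the worst-case cost tends to that of the worst gain signal for $\delta\ll\eta^2$ and to its nominal value for $\delta\gg\eta^2$. With the natural gradient, it tends to the nominal value in both cases. Furthermore, we construct an open-loop quadratically stable third-order plant that the controller destabilizes for every learning rate and every admissible hyperrectangle.
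\end{abstract}

\section{Introduction}
The feedback gain of a linear parameter-varying (LPV) system can be adapted online by descending the linear quadratic regulator (LQR) cost of the current frozen-time plant. Gie{\ss}ler, Strehle, Illerhaus, and Hohmann \cite{GSIH} proposed a controller of this kind, whose gradient flow is confined to a hyperrectangle $\cC$ around the LQR gains. They certify stability under arbitrarily fast parameter variations by regarding the gain as a free parameter in $\cC$. This yields one linear matrix inequality (LMI) for each pair of a parameter vertex and a gain vertex \cite[Thm.~2]{GSIH}.

The LMIs ignore that the gain follows a descent direction, that it may start at an optimal gain, and that most vertices of $\cC$ can be far from all optimal gains. One may therefore expect much weaker stability conditions and much better cost bounds. We show that improvements of this kind cannot be robust: a single, arbitrarily weakly coupled slow state removes them.

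\subsection{Literature Review}
For a fixed plant, the unconstrained policy gradient and natural gradient methods converge to the LQR gain \cite{Fazel,Bu}, and the flows tolerate small additive gradient errors \cite{Cui}. Several limitations are known. Gradient estimates become noisy near marginal stability \cite{Ziemann}. With a singular initial covariance, the exact flow can reach the stability boundary \cite{Liu}. The offline optimization of a gain schedule can have spurious local minima \cite{Shakeri}. In our setting, gradients are exact, the covariance is the identity, and every gain used stabilizes every frozen-time plant.

The closest precedents are the counterexamples of classical adaptive control, in which unmodeled dynamics and sinusoidal signals cause gain drift and instability \cite{Rohrs,IK}. We borrow from them the test of appending weak parasitic dynamics. Here, however, the parasitic state is modeled and measured, and the resulting worst case is determined exactly. Steering a gradient learner by selecting its data is known from machine teaching \cite{Teach}, and our tracking argument is the extremal aiming rule of \cite{KS}. We are not aware of an earlier result showing that the free-gain description in \cite{GSIH} is attained by the controller.

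\subsection{Contributions}
Under Assumption~\ref{ass} below, we make four contributions.
\begin{enumerate}
\item We define a one-state extension with coupling $\eta$ and decay rate $\delta$ that preserves the hypotheses of \cite{GSIH} and moves the LQR gains by $O(\eta)$.
\item For small $\eta$ and $\delta/\eta^2$, we prove that the vertex LMIs are necessary and sufficient for quadratic stability of the extended closed loop. Beyond quadratic Lyapunov functions, the free-gain system decides stability unless its growth rate is zero.
\item If this growth rate is negative, we determine the limiting worst-case cost on both sides of the threshold $\delta\asymp\eta^2$. Among flows that weight the update by a nondecreasing function of the Gramian, exactly those with a bounded function always retain their nominal cost.
\item We give a plant that is destabilized for every learning rate and every admissible hyperrectangle. For the extension of the example in \cite{GSIH}, a small sinusoid drives the controller to a gain with more than four times the optimal nominal cost.
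\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:pre} collects background, and Section~\ref{sec:prob} introduces the extension. The main results are proved in Section~\ref{sec:main} and applied in Section~\ref{sec:ex}. Section~\ref{sec:conc} concludes. Two perturbation calculations are deferred to the appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\odot$ for the entrywise product. A hyperrectangle of gains is a product of compact intervals, one for each entry. Signals are piecewise continuous. A hat marks a quantity of the extended plant.

\section{Preliminaries}\label{sec:pre}
\subsection{LPV Systems}
Consider the system
\begin{align}
\dot x=A(\rho(t))x+Bu,\qquad \rho(t)\in\cP,\label{eq:plant}
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $A$ is affine, and $\cP$ is a compact convex polytope. The cost is $\int_0^\infty (x^\top Qx+u^\top Ru)\,\mathrm dt$. Let $K^*_\rho$ be the LQR gain for constant $\rho$, and let $A_K=A(\rho)-BK$.

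A hyperrectangle $\cC$ is \emph{admissible} if $K_\rho^*\in\inte(\cC)$ for all $\rho\in\cP$ and $A_K$ is Hurwitz on $\cP\times\cC$. This is Assumption~3 of \cite{GSIH}. The \emph{free-gain system} is
\begin{align}
\dot x=(A(\rho(t))-BK(t))x,\quad(\rho(t),K(t))\in\cP\times\cC,\label{eq:free}
\end{align}
and the test in \cite[Thm.~2]{GSIH} asks for $X\succ0$ with
\begin{align}
A_K^\top X+XA_K\prec0\quad\text{at all vertices of }\cP\times\cC.\label{eq:lmi}
\end{align}

The growth rate of \eqref{eq:free} is $\chi=\lim_{t\to\infty}t^{-1}\log\sup\|\Phi(t)\|$, where $\Phi$ ranges over its transition matrices. Uniform exponential stability is equivalent to $\chi<0$ and is implied by \eqref{eq:lmi}.

We use two standard facts. First, for a bounded set of matrices, the largest norm and the largest spectral radius of products of length $j$ have the same upper exponential growth rate \cite{BW}. Applied to the time-one transition matrices, this shows that $\chi>0$ implies the existence of a periodic signal with a Floquet multiplier outside the closed unit disk. We call such a signal \emph{destabilizing}. Second, a linear system with bounded coefficients is uniformly exponentially stable if $\int_{t_0}^\infty|x|^2\,\mathrm dt\le C|x(t_0)|^2$ for all solutions and all $t_0$ \cite{Datko}.

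Instability persists under nonperiodic perturbations by the following standard cone argument.

\begin{lemma}\label{lem:cone}
Let $\Phi$ have an eigenvalue of modulus greater than one. Then there are $\varepsilon,C>0$, $r>1$, and a vector $v$ such that $|\Phi_j\cdots\Phi_1v|\ge Cr^j$ for all $j$ whenever $\|\Phi_i-\Phi\|\le\varepsilon$ for all $i$.
\end{lemma}
\begin{proof}
Choose $r>1$ below the spectral radius and different from all eigenvalue moduli. Split the space into the invariant subspaces with moduli above and below $r$. They carry positive definite quadratic forms $q_+$ and $q_-$ that $\Phi/r$ strictly increases and decreases, respectively. For $q=q_+-q_-$, the form $q(\Phi x)-r^2q(x)$ is positive definite, and this remains true for matrices near $\Phi$. Take $v$ with $q(v)>0$.
\end{proof}

\subsection{Projected Policy Gradient Flows}
For Hurwitz $A_K$, let $P_K$ and $Y_K$ solve
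\begin{align}
A_K^\top P_K+P_KA_K+Q+K^\top RK&=0,\label{eq:P}\\
A_KY_K+Y_KA_K^\top+I&=0,\label{eq:Y}
\end{align}
and set $E_K=RK-B^\top P_K$. The gradient of $\tr(P_K)$ is $2E_KY_K$ \cite{Bu}. We consider the controllers
\begin{align}
\dot K=-\alpha\,\mu(K)\odot G,\quad G=2E_K\varphi(Y_K),\quad u=-Kx,\label{eq:ctrl}
\end{align}
where $\alpha>0$ and $G$ is evaluated at the current parameter. The function $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing and locally Lipschitz, and it acts on the eigenvalues of $Y_K$. If $K_{ij}$ has distances $g_1,g_2$ from the ends of its interval, then
\begin{align}
\mu_{ij}(K)=\frac{2g_1g_2}{2g_1g_2+g_1+g_2}.\label{eq:mu}
\end{align}
By the matrix inversion lemma, the projection matrix of \cite{GSIH} is diagonal with the entries \eqref{eq:mu}. Hence, $\varphi(y)=y$ gives the controller of \cite[Def.~1]{GSIH}, while $\varphi\equiv1$ gives its natural gradient version. On an admissible $\cC$, the vector field is Lipschitz and tangent to the faces, so $\inte(\cC)$ is invariant.

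\section{Problem Formulation and Approach}\label{sec:prob}
In this section, we state the question and define the perturbed plant.

\begin{objective}
Determine which stability and cost guarantees for \eqref{eq:ctrl}, beyond those of the free-gain system \eqref{eq:free}, survive the addition of one stable and weakly coupled state.
\end{objective}

The following assumption is in force from now on.

\begin{assumption}\label{ass}
We have $Q\succ0$, $R\succ0$, and $\operatorname{rank}(B)=m$, and $\cC$ is admissible for \eqref{eq:plant}.
\end{assumption}

\begin{definition}[Slow-mode extension]
For $\eta,\delta>0$, the extension of \eqref{eq:plant} has the state $\hat x=(x,z)\in\mathbb R^{n+1}$ and obeys
\begin{subequations}\label{eq:ext}
\begin{align}
\dot x&=A(\rho(t))x+Bu+\eta\,d(t)z,\\
\dot z&=\delta\bigl(-z+\eta\,c(t)^\top x\bigr).
\end{align}
\end{subequations}
The additional parameter is $\sigma=(c,d)\in\cS=[-1,1]^{2n}$, and the weights are $\hat Q=\diag(Q,1)$ and $R$.
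\end{definition}

System \eqref{eq:ext} is polytopic with a constant input matrix. The added feedback path from $x$ through $z$ has an $L_2$ gain of at most $n\eta^2$, regardless of $\delta$. We write its gains as $\hat K=[K,\eta\kappa]$ with $\kappa\in\mathbb R^m$, and we set $d_\kappa=d-B\kappa$ and
\begin{align*}
\hat\cC_L=\cC\times[-L\eta,L\eta]^m .
\end{align*}

\begin{definition}[Extended closed loop]
The extended closed loop consists of \eqref{eq:ext} and the controller \eqref{eq:ctrl} formed from the exact data of \eqref{eq:ext}. For a given initial gain, it \emph{diverges} if $\hat x(t)$ grows exponentially for some Lipschitz trajectory $(\rho,\sigma)$ and some $\hat x(0)$.
\end{definition}

The symbols $O(\cdot)$ and $o(1)$ refer to $(\eta,\delta)\to0$, with no relation between $\eta$ and $\delta$. They are uniform over $\cP\times\cS\times\hat\cC_L$. The behavior of the controller is governed by
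\begin{align}
\gl=\eta^2\varphi\bigl(1/(4\delta)\bigr),\qquad\gu=\eta^2\varphi(1/\delta).
\end{align}
For the controller of \cite{GSIH}, $4\gl=\gu=\eta^2/\delta$.

\section{Stability and Performance Analysis}\label{sec:main}
Subsection~\ref{sub:a} treats the frozen-time quantities of the extension, and Subsection~\ref{sub:b} the gains that the controller reaches. Subsections~\ref{sub:c} and~\ref{sub:d} draw the consequences for stability and cost.

\subsection{Frozen-Time Properties of the Extension}\label{sub:a}
We first verify that the extension leaves the design conditions intact.

\begin{proposition}\label{prop:harmless}
Let $L$ be sufficiently large. For all small $\eta,\delta$, the hyperrectangle $\hat\cC_L$ is admissible for \eqref{eq:ext}, and
\begin{align}
\hat K^*_{\rho,\sigma}=[K^*_\rho,0]+O(\eta),\qquad\hat K^*_{\rho,0}=[K_\rho^*,0].\label{eq:opt}
\end{align}
If \eqref{eq:lmi} is feasible, so is its counterpart on $\cP\times\cS\times\hat\cC_L$.
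\end{proposition}

The proof is given in Appendix~\ref{app:a}, and we fix such an $L$. Although the optimal gains hardly change, the update direction can change substantially. To describe it, define
\begin{align*}
N&=A_K^{-1}B,\qquad D=N^\top P_K-E_KA_K^{-1},\\
H&=(I+KN)^\top R(I+KN)+N^\top QN.
\end{align*}
On the compact set $\cP\times\cC$, these matrices are smooth, $N$ has full column rank, and $H\succ0$.

\begin{lemma}\label{lem:exp}
On $\cP\times\cS\times\hat\cC_L$, the update of the extension is
\begin{align}
\hat G=[G,0]+2\eta\,\varphi(\lambda)\,\tilde e\,[\eta\tilde\xi^\top,1]+O(\eta),\label{eq:exp}
\end{align}
where $\lambda=(1+o(1))/(2\delta)$, $\tilde e=e+o(1)$, $\tilde\xi=\xi+o(1)$, and
\begin{align}
e=\tfrac12N^\top c+Dd+H\kappa,\qquad\xi=-A_K^{-1}d_\kappa.\label{eq:exi}
\end{align}
\end{lemma}

The proof is given in Appendix~\ref{app:b}. The number $\lambda$ is the Gramian eigenvalue of the slow mode. In the rank-one term of \eqref{eq:exp}, $d$ selects the right factor and $c$ the left factor. As a result, the update can have a large component in any prescribed direction.

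\begin{lemma}\label{lem:dir}
There are $a,\gamma_0>0$ such that, if $\eta,\delta$ are small and $\gl\ge\gamma_0$, then
\begin{align}
\max_{\sigma\in\cS}\,\langle U,\hat G\rangle\ge a\gl\|U\|\label{eq:dir}
\end{align}
for all $U\in\mathbb R^{m\times(n+1)}$, $\rho\in\cP$, and $\hat K\in\cC\times\{0\}$.
\end{lemma}
\begin{proof}
Let $U=[U_1,u_2]$ with $\|U\|=1$, and put $h=U_1\xi+u_2/\eta$. By \eqref{eq:exp},
\begin{align}
\langle U,\hat G\rangle=2\eta^2\varphi(\lambda)\bigl(e^\top h+o(1)(|h|+1)\bigr)+O(1).\label{eq:UG}
\end{align}
Let $a_1>0$ be a lower bound for the singular values of $N$. Fix $\theta\in(0,1]$ with $\theta\|D\|_2\le a_1/4$ on $\cP\times\cC$. Choose $d$ with $|d|=\theta$ that maximizes $|U_1A_K^{-1}d|$, with its sign such that $u_2^\top U_1\xi\ge0$. For $\eta\le1$, we obtain
\begin{align*}
|h|^2\ge\theta^2\|U_1A_K^{-1}\|_2^2+|u_2|^2\ge a_2^2,
\end{align*}
where $a_2>0$ is independent of $U$, $\rho$, $K$, and $\eta$. Since $h$ does not depend on $c$, we may choose $c=Nh/|Nh|$. Then
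\begin{align*}
e^\top h\ge\tfrac12|Nh|-\theta\|D\|_2|h|\ge\tfrac14a_1|h|.
\end{align*}
For small $\eta,\delta$, the bracket in \eqref{eq:UG} is thus at least $a=a_1a_2/8$, and $\lambda\ge1/(4\delta)$. Hence, $\langle U,\hat G\rangle\ge2a\gl-O(1)$, which gives \eqref{eq:dir} for a sufficiently large $\gamma_0$.
\end{proof}

\subsection{Gains Reached by the Dynamic Controller}\label{sub:b}
Lemma~\ref{lem:dir} involves neither the learning rate nor the projection. A single extension therefore serves for all choices of both.

\begin{proposition}\label{prop:track}
Let $\eta,\delta$ be as in Lemma~\ref{lem:dir}, let $\alpha>0$, and let the controller use any hyperrectangle $\hat\cC$ admissible for \eqref{eq:ext}. Let $\rho(t)\in\cP$ and $K^\circ(t)\in\cC$ be Lipschitz, with $\hat K^\circ=[K^\circ,0]$ confined to a compact subset of $\inte(\hat\cC)$. Suppose that $\hat K(0)=\hat K^\circ(0)$ and
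\begin{align}
\|\dot K^\circ\|\le\tfrac12a\alpha\gl\mu_0,\label{eq:speed}
\end{align}
where $\mu_0>0$ is a lower bound for the entries in the first $n$ columns of $\mu(\hat K^\circ)$. Then, for every $\varepsilon>0$, there is a Lipschitz $\sigma(t)$ with $\|\hat K(t)-\hat K^\circ(t)\|\le\varepsilon$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Let $F(\hat K,\rho,\sigma)=-\alpha\mu\odot\hat G$, $V=\hat K-\hat K^\circ$, $t_j=j\tau$, and $V_j=V(t_j)$. Apply Lemma~\ref{lem:dir} at $(\hat K^\circ(t_j),\rho(t_j))$ to $U_j=\mu(\hat K^\circ(t_j))\odot V_j$. This gives $\sigma_j$ such that $F_j=F(\hat K^\circ(t_j),\rho(t_j),\sigma_j)$ satisfies $\langle V_j,F_j\rangle\le-a\alpha\gl\|U_j\|$. The last column of $\hat K^\circ$ is constant, so \eqref{eq:speed} implies, for almost all $t$,
\begin{align*}
\bigl\langle V_j,F_j-\tfrac{\mathrm d}{\mathrm dt}\hat K^\circ(t)\bigr\rangle\le-\tfrac12a\alpha\gl\|U_j\|\le-2s\|V_j\|.
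\end{align*}
Here, $s>0$ is independent of $j$ and $\tau$, because all entries of $\mu(\hat K^\circ)$ are bounded away from zero.

The field $F$ is uniformly continuous on $\hat\cC\times\cP\times\cS$. Let $b\ge s$ be a bound for $\|F\|+\|\dot K^\circ\|$. After decreasing $\varepsilon$ and $\tau$, we have $\|F(\hat K(t),\rho(t),\sigma_j)-F_j\|\le s/2$ for $t\in[t_j,t_{j+1}]$ as long as $\|V(t)\|\le\varepsilon$. Move $\sigma$ linearly to $\sigma_j$ during the first fraction $s/(4b)$ of this interval, and then hold it. The ramp changes the mean of $F$ by at most $s/2$. Therefore, $\langle V_j,V_{j+1}-V_j\rangle\le-s\tau\|V_j\|$ and
\begin{align*}
\|V_{j+1}\|^2\le\|V_j\|^2-2s\tau\|V_j\|+b^2\tau^2.
\end{align*}
The error does not increase from $t_j$ to $t_{j+1}$ if $\|V_j\|\ge b^2\tau/(2s)$, and it changes by at most $b\tau$ within an interval. Since $V_0=0$, induction gives $\|V(t)\|\le b^2\tau/(2s)+2b\tau$. This is below $\varepsilon$ for small $\tau$, so the construction continues for all time.
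\end{proof}

This signal $\sigma$ does not depend on the plant state, but it is tailored to the gain trajectory. Under a sign condition, a plain sinusoid already drives the gain to a vertex.

\begin{proposition}\label{prop:sine}
Let $\varphi(y)=y$, and let the controller use $\hat\cC_L$. Suppose that $(c_0,d_0)\in\cS$ and that no entry of
\begin{align*}
S=(N^\top c_0)(A_K^{-1}d_0)^\top
\end{align*}
vanishes on $\cP\times\cC$. Let $K_{\mathrm v}$ be the vertex of $\cC$ whose entries are maximal where $S_{ij}>0$ and minimal elsewhere. There are $\theta,\Gamma,\nu_0>0$ such that, for small $\eta$ and $\delta\le\eta^2/\Gamma$, the signal
\begin{align*}
\sigma(t)=\sin(\nu t)\,(c_0,\theta d_0),\qquad\nu\ge\nu_0(\ell+\alpha\eta/\delta),
\end{align*}
yields $K(t)\to K_{\mathrm v}$. This holds for every $\alpha>0$, every $\ell$-Lipschitz $\rho(t)$, and every $\hat K(0)\in\inte(\cC)\times\{0\}$.
\end{proposition}
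\begin{proof}
The signs of $S$ are constant because $\cP\times\cC$ is connected. Let $y_{ij}$ be an antiderivative of $1/\mu_{ij}$ with respect to $K_{ij}$. It maps the open interval of $K_{ij}$ increasingly onto $\mathbb R$. For $\Gamma\ge1$, Lemma~\ref{lem:exp} and \eqref{eq:mu} give
\begin{align}
\dot y&=\tfrac{\alpha\eta^2}{\delta}\bigl(-e\xi^\top+o(1)+O(1/\Gamma)\bigr),\label{eq:ydot}\\
\dot\kappa_i&=-\tfrac{\alpha\eta}{\delta}\,\beta(\kappa_i)(e_i+o(1)),\nonumber
\end{align}
where $\beta(s)=(L^2-s^2)/(L+\eta(L^2-s^2))\le L$. During one period of the sinusoid, $\rho$, $K$, and $\kappa$ change by $O(1/\nu_0)$.

We first show that $\kappa$ stays small. The function $\Psi(\kappa)=\sum_i\int_0^{\kappa_i}s/\beta(s)\,\mathrm ds$ is at least $|\kappa|^2/(2L)$, and it is $O(|\kappa|^2)$ for $|\kappa|\le L/2$. Moreover, $\dot\Psi=-(\alpha\eta/\delta)\kappa^\top(e+o(1))$. Since $\sigma$ has mean zero, the mean of $\kappa^\top e$ over a period is $\kappa^\top H\kappa+O(1/\nu_0)$, evaluated at the start of that period. Fix $r\in(0,L/4)$, and take $\nu_0$ large and $\eta$ small. Then $\Psi$ decreases over each period that starts with $|\kappa|\ge r$, and each other period ends with $|\kappa|\le2r$. From $\kappa(0)=0$, we obtain $|\kappa(t)|=O(r)$ for all $t$.

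By \eqref{eq:exi}, the mean of $-e\xi^\top$ over a period is now
\begin{align*}
\tfrac{\theta}{4}S+O(\theta^2+r+1/\nu_0).
\end{align*}
Choose $\theta$ small, then $r$ small, and finally $\nu_0$, $\Gamma$, and $1/\eta$ large. By \eqref{eq:ydot}, the increments of $y_{ij}$ over the periods have the sign of $S_{ij}$ and are bounded away from zero. Since $\dot y$ is bounded, $y_{ij}(t)\to\pm\infty$ accordingly.
\end{proof}

\begin{remark}
For constant $\rho$ and $\delta=\eta^2/\Gamma$, one may take $\nu=\nu_0\Gamma\alpha/\eta$. The varying part of the system matrix then has amplitude $O(\eta)$ and derivative $O(\alpha)$. For a small learning rate, the drift thus occurs within any prescribed bounds on both.
\end{remark}

\subsection{Exactness of the Stability Conditions}\label{sub:c}
We call the extended closed loop \emph{quadratically stable from $\hat K(0)$} if its system matrix $\hat A_{\hat K}$ satisfies $\hat A_{\hat K}^\top\hat X+\hat X\hat A_{\hat K}\preceq-I$ for one $\hat X\succ0$, all parameter values, and all gains that the controller reaches from $\hat K(0)$. This notion imposes nothing on the remaining gains in the hyperrectangle.

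\begin{theorem}\label{thm:quad}
Let $\eta,\delta$ be small and $\gl\ge\gamma_0$. For every $\alpha>0$ and $K_0\in\inte(\cC)$, the extended closed loop with $\hat\cC_L$ is quadratically stable from $[K_0,0]$ if and only if \eqref{eq:lmi} is feasible.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:harmless}. For necessity, traverse the segment from $K_0$ to any point of $\inte(\cC)$ slowly enough to satisfy \eqref{eq:speed}. By Proposition~\ref{prop:track}, the closure of the reachable gains contains $\cC\times\{0\}$. There, for $\sigma=0$, we have $\hat A_{\hat K}=\diag(A_K,-\delta)$. The upper left block of $\hat X$ therefore satisfies \eqref{eq:lmi}.
\end{proof}

The next theorem does not restrict the Lyapunov function. Let $\cC^*\subset\inte(\cC)$ be the smallest hyperrectangle containing all $K^*_\rho$.

\begin{theorem}\label{thm:stab}
The following statements hold.
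\begin{enumerate}
\item If $\chi<0$ and $\eta,\delta$ are small, then the plant state of the extended closed loop with $\hat\cC_L$ decays exponentially for all $\alpha$, all initial conditions, and all parameter trajectories.
\item Let $\chi>0$, $\alpha_0>0$, and $K_0\in\inte(\cC)$. If $\eta,\delta$ are small and $\gl$ is sufficiently large, then the extended closed loop with $\hat\cC_L$ diverges from $[K_0,0]$ for every $\alpha\ge\alpha_0$.
\item Suppose that \eqref{eq:free} has a destabilizing signal with a constant gain $K_{\mathrm b}\in\cC^*$. If $\eta,\delta$ are small and $\gl\ge\gamma_0$, then the extended closed loop diverges from each optimal gain $\hat K^*_{\rho_0,0}$, for every $\alpha>0$ and every hyperrectangle admissible for \eqref{eq:ext}. The bounds on $\eta$ and $\delta$ do not depend on these choices.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $x^0$ solve \eqref{eq:free} with the signals $(\rho,K)$ of the extended closed loop and $x^0(0)=x(0)$. Since $\chi<0$, on every finite interval,
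\begin{align}
\begin{split}
\|x^0\|_{L_2}&\le C|x(0)|,\qquad\|x-x^0\|_{L_2}\le C\eta\|z\|_{L_2},\\
\|z\|_{L_2}&\le|z(0)|/\sqrt{2\delta}+\sqrt n\,\eta\|x\|_{L_2},
\end{split}\label{eq:gain}
\end{align}
with $C$ independent of the signals, $\eta$, and $\delta$. For $C\sqrt n\eta^2<1$, this bounds $\|\hat x\|_{L_2}$ by a multiple of $|\hat x(0)|$. The same bound holds for every initial time, which implies exponential stability.

2) Take a destabilizing signal. Its monodromy matrix depends continuously on the signal in the $L_1$ norm. We may therefore replace it by a Lipschitz periodic destabilizing signal $(\rho,K^\circ)$ with $K^\circ(t)\in\inte(\cC)$ and $K^\circ(0)=K_0$. Let $\Phi$ be the new monodromy matrix. The number $\mu_0$ does not depend on $\eta$ or $\delta$, so \eqref{eq:speed} holds for all $\alpha\ge\alpha_0$ once $\gl$ is large. With $\sigma$ from Proposition~\ref{prop:track},
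\begin{align*}
\hat A_{\hat K}(t)=\diag\bigl(A(\rho(t))-BK^\circ(t),0\bigr)+O(\eta+\delta+\varepsilon).
\end{align*}
The transition matrix over each period is thus $\diag(\Phi,1)+O(\eta+\delta+\varepsilon)$, and Lemma~\ref{lem:cone} applies.

3) By \eqref{eq:opt}, every admissible hyperrectangle contains $\cC^*\times\{0\}$ in its interior. As above, we may take the destabilizing $\rho(t)$ to be Lipschitz. Let $K^\circ$ move along the segment from $K^*_{\rho_0}$ to $K_{\mathrm b}$ at a speed satisfying \eqref{eq:speed}, and then stay there. The argument of part~2 applies from the first full period after the arrival, with bounds that depend only on $(\rho,K_{\mathrm b})$. The gain trajectory is independent of $\hat x$, and the transition matrix up to that time is invertible. Hence, some $\hat x(0)$ is mapped to the vector $v$ of Lemma~\ref{lem:cone}.
\end{proof}

\begin{remark}
The modified controller of \cite[Sec.~IV-C]{GSIH} replaces $I$ in \eqref{eq:Y} by $I+\hat x\hat x^\top$. For fixed $\eta$, $\delta$, and $\alpha$, this changes $F$ by at most $s/2$ while $\hat x$ lies in a sufficiently small ball. In that ball, the proof of Proposition~\ref{prop:track} holds with $\langle V_j,V_{j+1}-V_j\rangle\le-s\tau\|V_j\|/2$. In the situation of Theorem~\ref{thm:stab}, part~2, arbitrarily small initial states can therefore be driven out of the ball, so the modification does not restore stability.
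\end{remark}

\subsection{Worst-Case Cost and the Threshold}\label{sub:d}
Fix $\alpha>0$, $K_0\in\inte(\cC)$, and $x_0$. Let $J(\rho,K)$ be the cost of \eqref{eq:free} from $x_0$. We compare three worst-case costs:
\begin{itemize}
\item $J_{\mathrm{free}}$ is the supremum of $J$ over all signals in $\cP\times\cC$.
\item $J_{\mathrm{nom}}$ is its supremum over $\rho(t)$ when $K(t)$ is generated by \eqref{eq:ctrl} from $K_0$ for the original plant.
\item $\hat J$ is the supremum over $(\rho(t),\sigma(t))$ of the cost of the extended closed loop with $\hat\cC_L$, started at $\hat x=(x_0,0)$ and $\hat K=[K_0,0]$.
\end{itemize}

\begin{theorem}\label{thm:cost}
Let $\chi<0$ and $(\eta,\delta)\to0$. Then
\begin{align}
\hat J\to\begin{cases}J_{\mathrm{free}}&\text{if }\gl\to\infty,\\J_{\mathrm{nom}}&\text{if }\gu\to0.\end{cases}
\end{align}
\end{theorem}
\begin{proof}
Since $z(0)=0$, \eqref{eq:gain} gives $\|z\|_{L_2}=O(\eta)$ and $\|x-x^0\|_{L_2}=O(\eta^2)$. The cost of each extended trajectory is therefore $J(\rho,K)+O(\eta^2)$. In particular, $\limsup\hat J\le J_{\mathrm{free}}$. Moreover, the contribution of $t>T$ to $J$ tends to zero as $T\to\infty$, uniformly in the signals. By Gronwall's inequality, the contribution of $[0,T]$ is Lipschitz in the $L_1[0,T]$ norm of the signals.

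Let $\gl\to\infty$. By this continuity, $J_{\mathrm{free}}$ is approached by Lipschitz, eventually constant signals $(\rho,K^\circ)$ with $K^\circ(0)=K_0$ and $K^\circ(t)\in\inte(\cC)$. Each of them satisfies \eqref{eq:speed} once $\gl$ is large. Proposition~\ref{prop:track} then gives $\liminf\hat J\ge J_{\mathrm{free}}$.

Let $\gu\to0$. Since $\lambda\le1/\delta$, Lemma~\ref{lem:exp} shows that the first $n$ columns of the gain obey
\begin{align*}
\dot K=-\alpha\mu(K)\odot G+O(\gu+\eta).
\end{align*}
The nominal field is Lipschitz on $\cC$. Hence, $K(t)$ converges to the nominal gain trajectory on bounded intervals, uniformly over $(\rho(t),\sigma(t))$. This yields $\hat J\to J_{\mathrm{nom}}$.
\end{proof}

\begin{remark}
The two limits differ in general. If $\cP=\{\rho\}$, $K_0=K^*_\rho$, and $x_0\ne0$, then $J_{\mathrm{nom}}$ is the optimal cost and $J_{\mathrm{free}}$ is larger. For the controller of \cite{GSIH}, the two cases are $\delta/\eta^2\to0$ and $\delta/\eta^2\to\infty$, so the exponent two is sharp. If $\varphi$ is bounded, then $\gu\to0$ however slow the mode is. If $\varphi$ is unbounded, even as slowly as $\log(1+y)$, then $\gl\to\infty$ for a suitable $\delta(\eta)$. Thus, the nominal cost is retained for all plants with $\chi<0$ and all vanishing extensions if and only if $\varphi$ is bounded.
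\end{remark}

\section{Examples}\label{sec:ex}
In this section, $\varphi(y)=y$. All numbers follow from closed-form expressions.

\subsection{Instability for Every Learning Rate and Hyperrectangle}
Let $\mathsf J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and consider the damped oscillator
\begin{align*}
A(\rho)=\rho(-I+10^4\mathsf J),\quad B=I+\mathsf J,\quad Q=I,\quad R=2I,
\end{align*}
with $\cP=[0.01,50]$. The Riccati solution is $p(\rho)I$ with $p(\rho)=\sqrt{1+\rho^2}-\rho\in(0,1)$. Write
\begin{align*}
K=\frac12\begin{bmatrix}k_{11}&k_{12}\\-k_{21}&k_{22}\end{bmatrix},\qquad\cC=\{K:0\le k_{ij}\le1\}.
\end{align*}
The gain $K_\rho^*=p(\rho)B^\top/2$ has $k_{ij}=p(\rho)$ for all $i,j$. On $\cP\times\cC$, we have $\tr(A_K)<0$ and
\begin{align}
A_K=10^4\rho\,(\mathsf J-\Delta),\qquad\|\Delta\|_2<0.02.\label{eq:osc}
\end{align}
Hence, $\det(A_K)>0$, and $\cC$ is admissible.

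For $K=kB^\top/2$, the matrices $P_K$ and $Y_K$ are multiples of $I$, and the four weights $\mu_{ij}$ agree. The nominal controller with $\cC$, started at an optimal gain, therefore stays on this segment, where $\frac{\mathrm d}{\mathrm dt}|x|=-(\rho+k)|x|$. It is stabilizing for all $\alpha$ and all $\rho(t)$. For the extension with small $\eta,\delta$, \eqref{eq:opt} shows that $|x|^2+z^2/\delta$ is a common Lyapunov function for the open loop, for every constant LQR gain, and for the LQR schedule.

Now let $k_{11}=p_0+w$, and let the other $k_{ij}$ equal $p_0$, where $0\le p_0\le0.01$ and $0.98\le w\le1$. This covers a vertex of $\cC^*$ and a vertex of $\cC$. Then $BK=p_0I+\frac w2\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$. With $\psi$ the polar angle of $x$, we have $|\dot\psi-10^4\rho|\le1$ and
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\log|x|=-\rho-p_0-\tfrac w2\cos\psi\,(\cos\psi+\sin\psi).
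\end{align*}
Along one solution, choose $\rho=0.01$ while $\psi\in[\pi/2,3\pi/4]$ modulo $\pi$, and $\rho=50$ otherwise. This defines a periodic signal. The last term above is nonnegative on this sector, and its integral with respect to $\psi$ is $w(1-\pi/4)/4$. In each half turn, $\log|x|$ thus increases by at least
\begin{align*}
\frac{0.98(1-\pi/4)}{4\cdot101}-\frac{0.02\,\pi/4}{99}-\frac{51\cdot3\pi/4}{499999}>10^{-4}.
\end{align*}
The signal is destabilizing, and part~3 of Theorem~\ref{thm:stab} applies. For small $\eta$ and $\delta/\eta^2$, the third-order extension diverges for every learning rate and every admissible hyperrectangle. This includes the tight hyperrectangle of \cite[Prop.~6, Rem.~4]{GSIH} with an arbitrarily small margin.

With $\hat\cC_L$, a sinusoid suffices. For $c_0=(1,0)^\top$ and $d_0=(1,1)^\top$, \eqref{eq:osc} shows that $N^\top c_0$ has the signs $(+,+)$ and $A_K^{-1}d_0$ has the signs $(+,-)$. By Proposition~\ref{prop:sine}, $K(t)$ converges to the vertex with $p_0=0$ and $w=1$. For a Lipschitz approximation of the above $\rho(t)$, Lemma~\ref{lem:cone} again gives divergence.

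\subsection{Performance Loss in the Example of Gie{\ss}ler et al.}
The example in \cite[Sec.~V]{GSIH} is
\begin{align*}
A(\rho)=\begin{bmatrix}-\rho&1\\-0.2&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0.5\end{bmatrix},\quad Q=I,\quad R=2,
\end{align*}
with $\cP=[0.5,2]$. There, $\cC=[-0.94,-0.23]\times[4.49,5.97]$ is shown to be admissible and to satisfy \eqref{eq:lmi}. The vector
\begin{align*}
N=(0.5,\ 0.2-0.5\rho)^\top/\det(A_K)
\end{align*}
has the signs $(+,-)$ on $\cP\times\cC$. Proposition~\ref{prop:sine} with $c_0=(1,0)^\top$ and $d_0=B$ therefore gives
\begin{align*}
K(t)\to K_{\mathrm v}=[-0.23,\ 4.49].
\end{align*}
This holds even if $\rho\equiv0.5$ and the controller starts at the optimal gain. For $n=2$ and $W=Q+K^\top RK$,
\begin{align*}
P_K=\frac{\det(A_K)W+\adj(A_K)^\top W\adj(A_K)}{-2\tr(A_K)\det(A_K)}.
\end{align*}
At $\rho=0.5$, this gives $\tr(P_{K_{\mathrm v}})>204$, whereas $K=[-0.94,\ 5.97]$ gives $\tr(P_K)<51$. On the original plant, the limit gain thus costs more than four times the optimum.

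\section{Conclusion}\label{sec:conc}
We showed that the free-gain analysis of the projected LQR gradient controller is attained after adding one weakly coupled, sufficiently slow state. A guarantee that tolerates such a state may replace the quadratic Lyapunov function by a more general one. It cannot cover a hyperrectangle with a positive growth rate, and for a negative growth rate it cannot promise less than the cost of the worst gain signal. Sharper guarantees for an individual plant remain possible, but they must exclude these extensions, for example through a bound on the Gramian. Alternatively, a bounded weighting of the Gramian, as in the natural gradient flow, removes the loss in cost. The borderline growth rate $\chi=0$ and the limiting cost for $\delta\asymp\eta^2$ are not determined here.

\appendix
\subsection{Proof of Proposition~\ref{prop:harmless}}\label{app:a}
\begin{proof}
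Fix any $L$. The closed-loop matrix of the extension is
\begin{align*}
\hat A_{\hat K}=\begin{bmatrix}A_K&\eta d_\kappa\\\delta\eta c^\top&-\delta\end{bmatrix}.
\end{align*}
If $X\succ0$ and $A_K^\top X+XA_K\preceq-I$, the derivative of $x^\top Xx+z^2/\delta$ is at most
\begin{align*}
-|x|^2-2z^2+2\eta z\,x^\top(Xd_\kappa+c).
\end{align*}
Such an $X$ can be chosen continuously, and hence boundedly, on $\cP\times\cC$. For small $\eta$, the bound is negative definite, so all gains in $\hat\cC_L$ are frozen-time stabilizing. If \eqref{eq:lmi} is feasible, $X$ can be chosen constant, which proves the last claim.

Next, substitute
\begin{align}
\hat P=\begin{bmatrix}P_1&\eta p\\\eta p^\top&q/\delta\end{bmatrix}\label{eq:Phat}
\end{align}
into the Riccati equation of \eqref{eq:ext}. With $\Sigma=BR^{-1}B^\top$ and $A=A(\rho)$, it becomes
\begin{align*}
A^\top P_1+P_1A-P_1\Sigma P_1+Q&=-\delta\eta^2(pc^\top+cp^\top),\\
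2q-1&=\eta^2(2p^\top d-p^\top\Sigma p),\\
(A-\Sigma P_1)^\top p+P_1d+qc&=\delta p.
\end{align*}
For $\eta=\delta=0$, a solution is given by the nominal Riccati solution $P_1$, by $q=1/2$, and by a vector $p$ that is bounded on $\cP\times\cS$. The Jacobian with respect to $(P_1,q,p)$ is block triangular, and it is invertible because $A-\Sigma P_1$ is Hurwitz. By compactness and the implicit function theorem, there is a uniformly close solution for small $\eta,\delta$. By the first equation, $P_1$ changes by only $O(\delta\eta^2)$.

If $L$ exceeds the maximum of $|R^{-1}B^\top p|$ at $\eta=\delta=0$, the gain $R^{-1}B^\top[P_1,\eta p]$ lies in $\inte(\hat\cC_L)$. It is then stabilizing and hence is the LQR gain. For $\sigma=0$, the two subsystems decouple, which completes the proof of \eqref{eq:opt}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:b}
\begin{proof}
Substituting \eqref{eq:Phat} into the extended version of \eqref{eq:P} gives
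\begin{align*}
A_K^\top P_1+P_1A_K+Q+K^\top RK&=-\delta\eta^2(pc^\top+cp^\top),\\
2q-1&=\eta^2(2p^\top d_\kappa+\kappa^\top R\kappa),\\
A_K^\top p+P_1d_\kappa+qc+K^\top R\kappa&=\delta p.
\end{align*}
This linear system is block triangular and invertible at $\eta=\delta=0$, so its solution is uniformly bounded for small $\eta,\delta$. It follows that $P_1=P_K+O(\delta\eta^2)$ and
\begin{align*}
p=-A_K^{-\top}\bigl(\tfrac12c+P_Kd_\kappa+K^\top R\kappa\bigr)+o(1).
\end{align*}
The extended counterpart of $E_K$ is
\begin{align}
\hat E=[E_K+O(\delta\eta^2),\ \eta(R\kappa-B^\top p)].\label{eq:Ehat}
\end{align}
Multiplying \eqref{eq:P} by $N^\top$ and $N$ shows that $H=R+E_KN+N^\top E_K^\top$. Therefore,
\begin{align}
E_K\xi+R\kappa-B^\top p=e+o(1).\label{eq:eid}
\end{align}

For the extended version of \eqref{eq:Y}, write
\begin{align*}
\hat Y=\diag(Y_K,0)+\frac1\delta\begin{bmatrix}\eta^2W&\eta r\\\eta r^\top&y\end{bmatrix}.
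\end{align*}
The equation becomes
\begin{align*}
2y&=1+2\eta^2c^\top r,\\
A_Kr+yd_\kappa&=\delta(r-\delta Y_Kc-\eta^2Wc),\\
A_KW+WA_K^\top&=-d_\kappa r^\top-rd_\kappa^\top.
\end{align*}
This linear system is also block triangular and invertible at $\eta=\delta=0$, so $(y,r,W)$ is bounded. The three equations give, in turn, $y=\frac12+O(\eta^2)$, $r=y\xi+O(\delta)$, and $W=y\xi\xi^\top+O(\delta)$. With $v=(\eta\xi,1)$, we obtain
\begin{align}
\hat Y=\diag(Y_K,0)+\tfrac y\delta vv^\top+O(\eta).\label{eq:Yhat}
\end{align}

By \eqref{eq:Yhat}, all eigenvalues of $\hat Y$ except the largest one, $\lambda$, are $O(1)$. Moreover, $\hat Yv=(y|v|^2/\delta)v+O(\eta)$. Expand this relation in an orthonormal eigenbasis of $\hat Y$. It shows that the components of $v$ along the other eigenvectors are $O(\eta\delta)$ and that $\lambda=y|v|^2/\delta+O(\eta)$. The leading eigenvector can thus be normalized as $w=(\eta\tilde\xi,1)$ with $\tilde\xi=\xi+O(\delta)$.

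The projector $\Pi=ww^\top/|w|^2$ satisfies $\lambda\Pi=(y/\delta)vv^\top+O(\eta)$ and $\Pi=\diag(0,1)+O(\eta)$. Replacing the eigenvalue $\lambda$ by one therefore gives
\begin{align*}
Z=\hat Y+(1-\lambda)\Pi=\diag(Y_K,1)+O(\eta).
\end{align*}
A Lipschitz function of the eigenvalues is Lipschitz on symmetric matrices in the Frobenius norm. Hence,
\begin{align*}
\varphi(\hat Y)&=\varphi(Z)+(\varphi(\lambda)-\varphi(1))\Pi\\
&=\diag(\varphi(Y_K),0)+\varphi(\lambda)\Pi+O(\eta).
\end{align*}
Finally, set $\tilde e=\hat Ew/(\eta|w|^2)$, so that $\hat E\Pi=\eta\tilde ew^\top$. By \eqref{eq:Ehat} and \eqref{eq:eid}, $\tilde e=e+o(1)$. Forming $\hat G=2\hat E\varphi(\hat Y)$ yields \eqref{eq:exp}.
\end{proof}

\end{document}
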